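# Limits of Likelihood Matching for Diffusion Models: Covariance Weighting Can Hide Mixture Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood Matching (LM) trains a score and a Hessian through a Gaussian quasi-likelihood over $N$ reverse transitions. We study what a small excess population LM loss implies about the generated samples. For every large dimension $d$ and every law of the training grid, we construct Gaussian mixtures and a model that has the exact Hessian but the score of a reweighted mixture. If $N=o(d/\log d)$, the excess loss tends to zero, while the LM sampler, run with a long horizon and fine steps, has total variation error tending to one. The construction also defeats every sampler that reads only the score, with any number of queries.

For these score-only samplers we prove a matching upper bound. Take Gaussian-smoothed bounded data, early stopping, a uniform random training grid on $[0,T]$ with $N\le dT$, and an explicit range of $T$ and $\varepsilon$. The minimax squared total variation error at excess loss $\varepsilon$ is then $\min\{1,\varepsilon dT/N\}$, up to a factor $O(\log d)$.

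Finally, when the LM sampler runs on a uniform random grid with $K\ge N$ steps, the best coefficient of the excess loss in its grid-averaged KL error is exactly $(K-1)/(N-1)$.

## 1 Introduction

Score matching comes with a certificate. Under the likelihood weighting, the excess population loss bounds the KL error of the reverse diffusion, up to an initialization term, with constant one in every dimension (Song et al., 2021).

Qian, Su, Huang and Chen (2025) proposed Likelihood Matching as a more direct route to the data likelihood. Each reverse transition is modeled by a Gaussian, with mean given by a score network and covariance given by a separate Hessian network. The score residual is therefore weighted by the inverse of a learned covariance. Training uses $N$ transitions per path, with $N=2$ in their CIFAR-10 and CelebA comparisons, and sampling uses many more.

Their Theorem 5.5 bounds the sampling error by a discretization term, the *unweighted* score error $\varepsilon_s$ and the Hessian error $\varepsilon_H$. The natural improvement is to replace $\varepsilon_s$ and $\varepsilon_H$ by the excess of the loss that LM minimizes. Their Proposition 3.1 encourages this, since the exact path likelihood recovers the data likelihood for every $N$.

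We show that this improvement costs a factor of about $d/N$, and that the covariance weighting is the cause. Our contributions are as follows.

- We construct a model with the exact Hessian whose excess loss is $O(a^2N\log d/d)$ and whose sampling error is of order $a$ in total variation (Theorem 5.3). This holds for every law of the training grid. It applies to the LM sampler with a long horizon and fine steps, and in the minimax sense to all score-only samplers.
- We show that population LM can prefer a model with error tending to one over a model with error tending to zero, when $N=o(d/\log d)$ (Corollary 5.4).
- We show that rank one suffices. Once the Hessian network retains the leading direction of the posterior covariance, replacing the true score by the wrong one costs only $O(a^2N\log^2d/d)$.
- We give a clipped sampler that matches the lower bound within $O(\log d)$, for uniform random training grids and early stopping (Theorem 5.5 and Corollary 5.6).
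- We find the exact constant with which excess loss transfers from a coarse uniform random training grid to a finer uniform random sampling grid (Theorem 5.7).

All results concern population losses. The proofs are in Appendix A.

## 2 Related Works

**Covariance Learning and Covariance Weighting.** Bao et al. (2022) derived the optimal reverse covariance for an imperfect mean. The equality case of Proposition 3.1(iii) is their observation. Akhtar et al. (2026) proved that exact covariance matching improves the order of the path KL divergence. Zhang et al. (2025) studied inverse-covariance weighting of denoising score matching and showed in an example that it down-weights the boundary between components. That learned variances can impair the fit of a mean is known in regression (Seitzer et al., 2022), and Nichol and Dhariwal (2021) keep their variational term from updating the mean. We quantify the effect of such weighting on the generated distribution. We know of no earlier dimension-dependent lower bound for it.

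**Blindness to Mixture Weights.** Score matching at a single noise level can miss the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Integrating over noise levels repairs this (Song et al., 2021; Chewi et al., 2025; Dennehy et al., 2026). In our example all noise levels are available, and the covariance weighting brings the blindness back.

**Lower Bounds from Random Codes.** Xun and Price (2026) used random codebooks to prove query lower bounds for diffusion sampling. Wang and Zhang (2026) and Chen et al. (2026) sharpened these by spreading mass over codebooks of many sizes and truncating the likelihood ratio of each word. We use both devices, and our reference mixture is close to that of Wang and Zhang. Those works hide a component from a limited number of queries to an $L^2$-accurate score. Here queries are unlimited, and an inaccurate score is hidden from the training loss. The new step is to show that the posterior covariance, and even its leading eigendirection, absorbs the score error caused by reweighting the words.

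## 3 Background and Motivations

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix. The standard Gaussian density on $\mathbb R^d$ is $\varphi$, and $\mathbf e_1$ is the first coordinate vector. The symbol $\lesssim$ hides universal constants.

### 3.2 Preliminaries and Motivations

The forward process is $dX_t=-\frac12X_t\,dt+dW_t$ on $[0,T]$, with $T\ge2$. Any positive noise schedule reduces to this one by a time change, which only alters the horizon and the law of the grid.

Throughout, the data law is $q_0=\mu*\mathcal N(0,I)$, where $U\sim\mu$ satisfies $M_2:=\mathbb E\|U\|^2<\infty$. With $\gamma_t=e^{-t}$ we then have
$$X_t=\sqrt{\gamma_t}\,U+Z_t,$$
where $Z$ is a stationary Ornstein–Uhlenbeck process independent of $U$. Let $q_t$ be the law of $X_t$. Let $m_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of $U$ given $X_t=x$. By Tweedie's formulas, the score and Hessian of $\log q_t$ are
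$$s_t(x)=\sqrt{\gamma_t}\,m_t(x)-x,\qquad H_t(x)=\gamma_t\Sigma_t(x)-I. \tag{1}$$

A *model* is a measurable pair $(\hat s,\hat H)$ with $\hat H\succeq -I$. We define $\hat m$ and $\hat\Sigma\succeq0$ from it through (1), and put $\Delta=m-\hat m$. For $t'<t$ and $\alpha=e^{-(t-t')}$, the LM transition from $x$ is
$$\hat p_{t'|t}(\cdot\,|x)=\mathcal N\Big(\frac{x+(1-\alpha)\hat s_t(x)}{\sqrt\alpha},\ \frac{1-\alpha}{\alpha}\big[I+(1-\alpha)\hat H_t(x)\big]\Big). \tag{2}$$

The training grid $0=t_0<\dots<t_N=T$ may be random, and is independent of the process. The population LM loss is
$$\mathcal L(\hat s,\hat H)=-\mathbb E\sum_{k=1}^N\log\hat p_{t_{k-1}|t_k}(X_{t_{k-1}}|X_{t_k}).$$
We study the *excess loss* and the *score excess*,
$$\mathcal E(\hat s,\hat H)=\mathcal L(\hat s,\hat H)-\mathcal L(s,H),\qquad \mathcal S(\hat s\,|\hat H)=\mathcal L(\hat s,\hat H)-\mathcal L(s,\hat H).$$
Differences are formed before averaging over the grid and the current state. The two quantities agree when $\hat H=H$.

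The *LM sampler* on a grid $\tau_0<\dots<\tau_K$ starts from $\mathcal N(0,I)$ at time $\tau_K$ and applies (2) down to time $\tau_0$. Its output law is $\tilde p$.

A *score-only sampler* is any rule that maps the whole function $\hat s$ to a probability law. This covers DDPM, DDIM and ODE samplers, with no limit on computation. Qian et al. suggest the last two for use with LM-trained scores.

**Proposition 3.1.** For a transition from $t$ to $t'$, let $g=\gamma_{t'}-\gamma_t\in(0,1)$ and
$$\mathcal D_g(t,x)=\mathrm{KL}\big(\mathcal N(m,\Sigma+I/g)\,\|\,\mathcal N(\hat m,\hat\Sigma+I/g)\big),$$
with all functions evaluated at $(t,x)$. Write $g_k$ for the value of $g$ at the $k$-th transition of a grid.

(i) Given $X_t=x$, the variable $\Xi=(\sqrt{\gamma_{t'}}X_{t'}-\sqrt{\gamma_t}\,x)/g$ is a posterior draw of $U$ plus independent $\mathcal N(0,I/g)$ noise. Under (2), its law is $\mathcal N(\hat m,\hat\Sigma+I/g)$.

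(ii) With each summand evaluated at $(t_k,X_{t_k})$,
$$\mathcal E=\mathbb E\sum_k\mathcal D_{g_k},\qquad \mathcal S=\frac12\,\mathbb E\sum_k\Delta^\top(\hat\Sigma+I/g_k)^{-1}\Delta .$$

(iii) $\mathcal D_g$ is nondecreasing in $g$. Moreover,
$$\mathcal D_g\ge\tfrac12\log\big(1+\Delta^\top(\Sigma+I/g)^{-1}\Delta\big),$$
with equality if $\hat\Sigma=\Sigma+\Delta\Delta^\top$.

(iv) On a sampling grid, let $B_k$ be the expected KL divergence from the true $k$-th reverse transition to its moment-matched Gaussian. Then
$$\mathrm{KL}(q_{\tau_0}\|\tilde p)\le\tfrac12M_2e^{-\tau_K}+\sum_k\big(B_k+\mathbb E\,\mathcal D_{g_k}(\tau_k,X_{\tau_k})\big).$$

For short steps, $(\Sigma+I/g)^{-1}$ is close to $gI$, so the sampler is exposed to the unweighted score error. For the long steps used in training, the error is discounted in directions where $\Sigma\gg I/g$. The question is whether an error that changes the output law can be confined to such directions.

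## 4 Methodology

### 4.1 Reweighted Random Mixtures

Fix an integer $2\le J\le d$, and set $\kappa=1-1/J$ and $L=\lfloor d/100\rfloor$. Let $\nu$ be uniform on $\{-7,7\}^d$. For each *level* $\ell\in\{L+1,\dots,2L\}$ and each *color* $j\in\{1,\dots,J\}$, draw $2^\ell$ *words* from $\nu$, all independently.

Let $\mu_j$ give mass $2^{-\ell}/L$ to each word of color $j$ and level $\ell$. For $0<a\le\kappa$, define
$$\bar\mu=\frac1J\,\nu+\frac\kappa J\sum_{l=1}^J\mu_l,\qquad \mu^{(j)}=\bar\mu+a\kappa\Big(\mu_j-\frac1J\sum_{l=1}^J\mu_l\Big). \tag{3}$$
Write $\bar q_t$ and $q^{(j)}_t$ for the corresponding noised laws. They are mixtures of the same identity-covariance Gaussians and differ only in their weights. The data law will be $q_0^{(j)}$. The score network will be $\bar s_t=\nabla\log\bar q_t$, which does not depend on $j$.

The idea is as follows. A reweighting barely moves the posterior mean when all words have tiny posterior mass, because their contributions cancel. It also has little effect when one word has nearly all the mass. The remaining words have expected posterior mass $O(\log d/d)$. Such a word can cause a squared score error of order $d$, but it also creates a large posterior variance in the direction of that error. The LM weighting then removes the factor $d$.

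### 4.2 A Clipped Sampler

Given $\varepsilon,\delta\in(0,1]$ and an integer $K\ge T$, set
$$\Gamma=3d+8\log(T/\varepsilon),\qquad h=(T-\delta)/K.$$
Let $\hat s^\Gamma$ be the projection of $\hat s$ onto the centered ball of radius $\sqrt\Gamma$. Draw $\vartheta$ uniformly from $(0,1)$, and put $\tau_0=\delta$ and $\tau_k=\delta+(k-1+\vartheta)h$ for $1\le k\le K$.

The *clipped sampler* runs (2) on this grid with the model $(\hat s^\Gamma,-I)$. It is a score-only sampler. Clipping and random shifts are standard devices. The shift is needed because a loss averaged over continuous time says nothing about any fixed finite set of times.

## 5 Theoretical Analysis

Each of the following assumptions is used only where it is named.

**Assumption 5.1 (Uniform Training Grid).** $N\ge2$, and $t_1,\dots,t_{N-1}$ are the order statistics of independent uniform points in $[0,T]$.

**Assumption 5.2 (Leading Direction Retained).** For every $(t,x)$, there is a unit leading eigenvector $v$ of $\Sigma_t(x)$ such that
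$$\lambda_1(\Sigma_t(x))\,vv^\top\preceq\hat\Sigma_t(x)\preceq\Sigma_t(x)+e^tI.$$

Assumption 5.1 is the random grid of Qian et al. with a constant noise schedule. Assumption 5.2 holds for the exact Hessian, and for the rank-$r$ spectral truncation $\hat\Sigma=\Sigma^{[r]}$ with any $r\ge1$. It also holds for $\hat H=\gamma_t\Sigma^{[r]}$, which has the positive semidefinite low-rank form used in their implementation.

For any law of the training grid, define
$$n=\mathbb E\,\#\{k\ge1:t_k\le10\}+N/d^2.$$
Always $n\le2N$. Under Assumption 5.1 with $T\le d^2$, we have $n\le20N/T$.

**Theorem 5.3 (Lower Bound with an Exact or Low-Rank Hessian).** There are universal constants $C_0,d_0$ with the following property. Let $d\ge d_0$ and $2\le J\le d$, and fix any law of the training grid. Put
$$\varepsilon_a=C_0J^9a^2\,\frac{n\log d}{d}.$$
The words in (3) can be chosen so that the following hold for all $a\in(0,\kappa]$, all $\delta\in[0,1]$ and all $j$.

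(a) For data $q_0^{(j)}$, we have $\mathcal E(\bar s,H)\le\varepsilon_a$. Also $\mathcal S(\bar s\,|\hat H)\le\varepsilon_a\log d$ for every $\hat H$ satisfying Assumption 5.2.

(b) $\mathrm{TV}(q^{(j)}_\delta,\bar q_\delta)\ge a\kappa^3$. Moreover, every probability law $p$ satisfies $\max_l\mathrm{TV}(q^{(l)}_\delta,p)\ge a\kappa^3$.

(c) Let $\hat H$ satisfy Assumption 5.2 for data $q_0^{(j)}$. The LM sampler with model $(\bar s,\hat H)$, on any grid from $T$ to $\delta$ with steps at most $h\le1$, satisfies
$$\mathrm{KL}(\bar q_\delta\|\tilde p)\le5J^4hd(1+T)+25de^{-T}.$$

Parts (b) and (c) say that the LM sampler converges to the wrong mixture even when its Hessian is exact. Part (b) also covers every score-only sampler, since such a sampler returns the same law for all $j$.

Score matching does detect this error. By the inequality of Song et al. (2021), Pinsker's inequality and convexity of KL,
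$$\frac12\int_0^T\mathbb E\|s_t-\bar s_t\|^2dt\ \ge\ \mathrm{KL}(q^{(j)}_0\|\bar q_0)-\mathrm{KL}(q^{(j)}_T\|\bar q_T)\ \ge\ 2a^2\kappa^6-98de^{-T}.$$
So the example is consistent with Theorem 5.5 of Qian et al. It shows that their $\varepsilon_s$ can be large when the excess LM loss is small and $\varepsilon_H=0$.

**Corollary 5.4 (Misranking).** Let $d\to\infty$ with $N=o(d/\log d)$ and $de^{-T}\to0$. Sample on grids from $T$ to $0$ with steps at most $h$, where $hdT\to0$. For any laws of the training grids, there are Gaussian mixture targets and two models, both with the exact Hessian, such that:

- both excess losses tend to zero, and the first is strictly smaller;
- the total variation error of the LM sampler tends to one for the first model and to zero for the second.

The next result shows that the loss in Theorem 5.3 is nearly the worst possible.

**Theorem 5.5 (Guarantee for the Clipped Sampler).** Under Assumption 5.1, let the model satisfy $\mathcal E(\hat s,\hat H)\le\varepsilon\le1$. The output law of the clipped sampler satisfies
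$$\mathrm{KL}(q_\delta\|\tilde p)\le\Big[72+\frac{20T}{N}\Big(\Gamma+\frac1\delta\Big)\Big]\varepsilon+\frac{dT(1+T)}K+2M_2e^{-T}.$$

To compare the two bounds, let $\mathcal R(\varepsilon)$ be the infimum over score-only samplers of the worst-case value of $\mathrm{TV}(q_\delta,\text{output})^2$. The worst case is over all $\mu$ on $[-7,7]^d$ and all models with $\mathcal E\le\varepsilon$.

**Corollary 5.6 (Minimax Rate).** Suppose that Assumption 5.1 holds, $d\ge d_0$, and
$$\frac1d\le\delta\le1,\qquad e^{-d}\le\varepsilon\le1,\qquad \log\frac d\varepsilon\le T\le d^2,\qquad N\le dT.$$
Then
$$\min\Big\{1,\frac{\varepsilon dT}{N\log d}\Big\}\ \lesssim\ \mathcal R(\varepsilon)\ \lesssim\ \min\Big\{1,\frac{\varepsilon dT}{N}\Big\}.$$

For score-only sampling in this setting, order $d$ training transitions per unit time give a dimension-free certificate, and order $d/\log d$ are necessary.

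Our last result concerns the LM sampler without clipping. Write $\mathcal E_N$ for the excess loss under Assumption 5.1 with $N$ transitions.

**Theorem 5.7 (Exact Cost of Refining the Grid).** Let $K\ge N\ge2$. Draw the sampling grid $\tau$ as in Assumption 5.1, with $K$ transitions, and let $\tilde p^\tau$ be the output law given $\tau$. Every model satisfies
$$\mathbb E_\tau\mathrm{KL}(q_0\|\tilde p^\tau)\le\tfrac12M_2e^{-T}+\mathbb E_\tau\sum_kB_k+\frac{K-1}{N-1}\,\mathcal E_N .$$
For every $d\ge1$, the coefficient $(K-1)/(N-1)$ cannot be reduced. This is so already for $q_0=\mathcal N(0,I)$, where the first two terms vanish.

## 6 Conclusion

The covariance weighting in Likelihood Matching can discount the very score errors that determine mixture weights. In the worst case, its excess loss understates the squared sampling error by a factor of about $d/N$. For score-only samplers, Corollary 5.6 determines this factor up to one logarithm.

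The results have limits. They do not conflict with consistency in a correctly specified model, where the true pair $(s,H)$ minimizes the loss. They do not show that gradient training reaches our examples, and the constants are not tuned for practical dimensions. The lower bound covers the fine-step LM sampler and score-only samplers, but not every conceivable use of the Hessian. Whether some other use of an LM-trained Hessian gives a dimension-free guarantee at small $N$ remains open.

## References

- Akhtar, M. S., El Gadarri, A., Farias, V. F. and Jozefiak, A. D. (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
- Bao, F., Li, C., Sun, J., Zhu, J. and Zhang, B. (2022). Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. ICML.
- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
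- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L. and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Dennehy, A., Muthukumar, R., Willett, R. and Chandramoorthy, N. (2026). Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51(4).
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. ICLR.
- Nichol, A. and Dhariwal, P. (2021). Improved denoising diffusion probabilistic models. ICML.
- Qian, L., Su, W., Huang, Y. and Chen, S. X. (2025). Likelihood matching for diffusion models. arXiv:2508.03636; ICML 2026.
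- Seitzer, M., Tavakoli, A., Antic, D. and Martius, G. (2022). On the pitfalls of heteroscedastic uncertainty estimation with probabilistic neural networks. ICLR.
- Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. NeurIPS.
- Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Wenliang, L. K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhang, J., Newbury, R., Zhang, X., Tran, T., Kulić, D. and Burke, M. (2025). Heteroscedasticity of denoising score matching with generalised smooth noise. arXiv:2508.01597.

## A Technical Results and Proofs

We first record a discretization bound of the type proved by Benton et al. (2024). Put
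$$\mathcal D^0_g=\mathrm{KL}\big(\mathcal N(0,I+g\Sigma)\,\|\,\mathcal N(0,I)\big).$$
This is the value of $\mathcal D_g$ at $\hat m=m$ and $\hat\Sigma=0$.

**Lemma A.1.** For any grid in $[0,T]$ with steps at most $h\le1$,
$$\sum_k\big(B_k+\mathbb E\,\mathcal D^0_{g_k}\big)\le hd(1+T).$$

The proof is in Section A.6.

### A.1 Proof of Proposition 3.1

(i) The stationary process $Z$ is reversible. Hence $Z_{t'}=\sqrt\alpha Z_t+\sqrt{1-\alpha}\,Z'$, with $Z'$ standard Gaussian and independent of $(U,Z_t)$. Since $g=(1-\alpha)\gamma_{t'}$, this gives
$$\sqrt{\gamma_{t'}}X_{t'}=\sqrt{\gamma_t}X_t+gU+\sqrt g\,Z'.$$
The claim for the model follows by substituting (1) into (2).

(ii) Let a law $P$ have mean $m$ and covariance $A\succ0$. The logarithm of a ratio of Gaussian densities is quadratic, so
$$\mathrm{KL}(P\|\mathcal N(\hat m,\hat A))=\mathrm{KL}(P\|\mathcal N(m,A))+\mathrm{KL}(\mathcal N(m,A)\|\mathcal N(\hat m,\hat A)). \tag{4}$$
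Applying this to $\Xi$ gives the formula for $\mathcal E$. The last term of (4) depends on $\hat m$ only through $\frac12\Delta^\top\hat A^{-1}\Delta$, which gives the formula for $\mathcal S$.

(iii) Decreasing $g$ adds the same independent Gaussian noise to both laws, so monotonicity follows from data processing. With $A=\Sigma+I/g$ and $\hat A=\hat\Sigma+I/g$, the Gaussian KL formula gives
$$\mathcal D_g=\mathrm{KL}\big(\mathcal N(0,A+\Delta\Delta^\top)\|\mathcal N(0,\hat A)\big)+\tfrac12\log\frac{\det(A+\Delta\Delta^\top)}{\det A}.$$
The ratio of determinants is $1+\Delta^\top A^{-1}\Delta$.

(iv) Use data processing, the chain rule for the two reverse Markov chains, and (4). Convexity gives $\mathrm{KL}(q_t\|\mathcal N(0,I))\le\gamma_tM_2/2$. ∎

### A.2 Proof of Theorem 5.3

Enumerate the words as $c_i$. A word of level $\ell$ has mass $\pi_i=\kappa2^{-\ell}/(JL)$ in $\bar\mu$. We regard a draw from $\bar\mu$ as carrying a label, which is either the index of a word or "background" if the draw came from $\nu$.

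Fix $j$. Define a function $G$ of the label by $G_i=J\,\mathbf 1\{c_i\text{ has color }j\}-1$, and $G=0$ on the background. Then $\mu^{(j)}$ is obtained from $\bar\mu$ by the density $1+aG$, which lies in $[1/J,J]$.

Let $\bar m$ and $\bar\Sigma$ be the posterior mean and covariance of $U$ under $\bar\mu$. Under the same posterior, define
$$\bar G=\mathbb E[G\,|\,x],\qquad V=\mathbb E[G(U-\bar m)\,|\,x],\qquad Q=V^\top(I+\bar\Sigma)^{-1}V.$$
These quantities do not depend on $a$.

#### Step 1: Reducing to the reference mixture

Bayes' rule gives $q_t^{(j)}=(1+a\bar G)\,\bar q_t$. The posterior under $\mu^{(j)}$ has density $(1+aG)/(1+a\bar G)\in[J^{-2},J^2]$ relative to the posterior under $\bar\mu$. A variance is the minimum of the second moments about all centers. Therefore the moments $m,\Sigma$ for data $q_0^{(j)}$ satisfy
$$\Delta=m-\bar m=\frac{aV}{1+a\bar G},\qquad J^{-2}\bar\Sigma\preceq\Sigma\preceq J^2\bar\Sigma. \tag{5}$$
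Since $1/g\ge1$ and $1+a\bar G\ge1/J$,
$$\mathbb E_{q_t^{(j)}}\big[\Delta^\top(\Sigma+I/g)^{-1}\Delta\big]\le J^3a^2\,\mathbb E_{\bar q_t}Q. \tag{6}$$
Under Assumption 5.2,
$$I+\Sigma\preceq(1+\lambda_2(\Sigma))\big(I+\lambda_1(\Sigma)vv^\top\big)\preceq J^2(1+\lambda_2(\bar\Sigma))(\hat\Sigma+I/g).$$
The same calculation then gives
$$\mathbb E_{q_t^{(j)}}\big[\Delta^\top(\hat\Sigma+I/g)^{-1}\Delta\big]\le J^5a^2\,\mathbb E_{\bar q_t}\big[(1+\lambda_2(\bar\Sigma))Q\big]. \tag{7}$$

#### Step 2: Controlling the weighted score error

The main estimate is the following lemma, proved in Section A.6.

**Lemma A.2.** Let $\mathbb E_c$ denote expectation over the words. For $d\ge d_0$, every $j$ and every $t\ge0$,
$$\mathbb E_c\mathbb E_{\bar q_t}Q\lesssim J^3\Big(\frac{\log d}d\mathbf 1\{t\le10\}+d^{-3}\Big),$$
$$\mathbb E_c\mathbb E_{\bar q_t}\big[(1+\lambda_2(\bar\Sigma))Q\big]\lesssim J^3\Big(\frac{\log^2d}d\mathbf 1\{t\le10\}+d^{-3}\Big).$$

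Sum each bound over $j$ and over the training times, and average over the grid. The two totals have means $O(J^4n\log d/d)$ and $O(J^4n\log^2d/d)$. By Markov's inequality, with probability at least $1/2$ both are at most four times their means.

There are at most $2d\,2^{d/50}$ words. By Hoeffding's inequality, two given words differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. By a union bound, for $d\ge d_0$, with probability greater than $1/2$ all pairwise distances are at least $7\sqrt d$.

Fix words with both properties. Proposition 3.1(ii), together with (6) and (7), gives part (a).

#### Step 3: Separating the targets

The points $\sqrt{\gamma_\delta}\,c_i$ are at mutual distance at least $7e^{-1/2}\sqrt d>4\sqrt d$. So the balls of radius $2\sqrt d$ around them are disjoint. Choose a Borel partition $A_1,\dots,A_J$ of $\mathbb R^d$ in which $A_j$ contains the balls of color $j$.

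Let $P_j$ be the time-$\delta$ law when $U\sim\mu_j$. By Chebyshev's inequality, $\beta:=\mathbb P(\chi^2_d>4d)\le1/(4d)$. We have $P_j(A_j)\ge1-\beta$, and $P_l(A_j)\le\beta$ for $l\ne j$. By (3) and $J\le d$,
$$q_\delta^{(j)}(A_j)-\bar q_\delta(A_j)=a\kappa\Big(\kappa P_j(A_j)-\frac1J\sum_{l\ne j}P_l(A_j)\Big)\ge a\kappa^2(1-2\beta)\ge a\kappa^3.$$
For any probability law $p$, some $l$ has $p(A_l)\le\bar q_\delta(A_l)$, because both sides sum to one. This proves part (b).

#### Step 4: Identifying the output of the sampler

Let $\psi(y)=\log(1+y)-y/(1+y)=\int_0^yz(1+z)^{-2}dz$. For $X,\hat X\succeq0$, we have $\operatorname{tr}((I+\hat X)^{-1}X)\le\operatorname{tr}X$. Hence
$$\mathrm{KL}\big(\mathcal N(0,I+X)\|\mathcal N(0,I+\hat X)\big)\le\mathrm{KL}\big(\mathcal N(0,I+X)\|\mathcal N(0,I)\big)+\tfrac12\sum_l\psi(\lambda_l(\hat X)).$$

Consider a step of length $h_k\le h$ from time $t$, and take $X=g\bar\Sigma$ and $\hat X=g\hat\Sigma$. We have $ge^t=e^{h_k}-1\le2h_k$. Assumption 5.2 and (5) therefore give
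$$\lambda_l(\hat X)\le J^2\lambda_l(X)+2h_k.$$
The integral formula for $\psi$ shows, for $y,z\ge0$ and $b\ge1$, that
$$\psi(y+z)\le\psi(2y)+\psi(2z),\qquad\psi(z)\le z^2/2,\qquad\psi(by)\le b^2\big(y-\log(1+y)\big).$$

Now compute $\mathcal D_g$ and $\mathcal D_g^0$ with $\bar q_0$ as the data law, for which $\bar s$ is exact. The inequalities above give
$$\mathcal D_g\le(1+4J^4)\mathcal D^0_g+4dh_k^2.$$
Apply Proposition 3.1(iv) and Lemma A.1 to $\bar q_0$, with $M_2=49d$. This yields
$$\mathrm{KL}(\bar q_\delta\|\tilde p)\le25de^{-T}+(1+4J^4)hd(1+T)+4hdT,$$
which implies part (c). ∎

### A.3 Proof of Theorem 5.5

#### Step 1: Controlling the clipped score error

Put $F(t)=\mathbb E\|s_t(X_t)-\hat s^\Gamma_t(X_t)\|^2$ and
$$R_t=\mathbb E[\|Z_t\|^2\,|X_t]=\|s_t\|^2+\gamma_t\operatorname{tr}\Sigma_t.$$
Let $r=\min\{\delta,T/(2N)\}$. Condition one of the $N-1$ uniform training points to equal $t\ge\delta$. With probability at least $1-Nr/T\ge1/2$, no other point lies in $(t-r,t)$. In that case its transition has $g\ge r\gamma_t$.

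On the event $\{R_t\le\Gamma\}$, the true score lies in the clipping ball. Projection then does not increase the error, and $\|s-\hat s^\Gamma\|^2\le4\Gamma$. Use Proposition 3.1(iii) and the inequality $\log(1+y)\ge2y/5$ on $[0,4]$. On both events,
$$\mathcal D_g\ge\frac12\log\Big(1+\frac{\|s-\hat s^\Gamma\|^2}{\Gamma+1/r}\Big)\ge\frac{\|s-\hat s^\Gamma\|^2}{5(\Gamma+1/r)}.$$
Summing over the $N-1$ points gives
$$\int_\delta^T\mathbb E\big[\|s-\hat s^\Gamma\|^2;R_t\le\Gamma\big]dt\le\frac{10T(\Gamma+1/r)}{N-1}\varepsilon\le\Big[40+\frac{20T}N\Big(\Gamma+\frac1\delta\Big)\Big]\varepsilon.$$

On $\{R_t>\Gamma\}$ we have $\|s-\hat s^\Gamma\|^2\le4R_t$. Jensen's inequality gives $\mathbb Ee^{R_t/4}\le\mathbb Ee^{\|Z_t\|^2/4}=2^{d/2}$. Since $R_t\le8e^{R_t/8}$,
$$\mathbb E[R_t;R_t>\Gamma]\le8e^{-\Gamma/8}2^{d/2}\le8\varepsilon/T.$$
This event contributes at most $32\varepsilon$ to the time integral. Therefore
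$$\int_\delta^TF(t)\,dt\le\Big[72+\frac{20T}N\Big(\Gamma+\frac1\delta\Big)\Big]\varepsilon. \tag{8}$$

#### Step 2: Controlling the sampling error

The model $(\hat s^\Gamma,-I)$ has $\hat\Sigma=0$. Since $g\le2h\gamma_t$, it satisfies
$$\mathcal D_g=\mathcal D_g^0+\frac g{2\gamma_t}\|s-\hat s^\Gamma\|^2\le\mathcal D_g^0+h\|s-\hat s^\Gamma\|^2.$$
Also $\tau_K\ge T-1$. Given $\vartheta$, Proposition 3.1(iv) and Lemma A.1 bound the KL error by
$$2M_2e^{-T}+hd(1+T)+h\sum_{k=1}^KF(\tau_k).$$
The last term has mean $\int_\delta^TF(t)\,dt$. Convexity of KL in its second argument, (8) and $h\le T/K$ finish the proof. ∎

### A.4 Proofs of Corollaries 5.4 and 5.6

**Corollary 5.4.** Take $a=\kappa$, and let $J\to\infty$ so slowly that $\varepsilon_a\to0$. Let the data law be $q_0^{(1)}$. The first model is $(\bar s,H)$. By Theorem 5.3 and Pinsker's inequality, its excess is at most $\varepsilon_a$ and its sampling error is at least $\kappa^4-o(1)$.

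The second model has $\hat H=H$ and $\hat m=m+b\,\mathbf e_1$, with $b^2=400\varepsilon_a$. Since $\Sigma_{11}\le49$ and $g<1$,
$$\frac g{50}\le\frac1{\Sigma_{11}+1/g}\le\mathbf e_1^\top(\Sigma+I/g)^{-1}\mathbf e_1\le g.$$
On any grid from $0$ to $T$, we have $\sum_kg_k=1-e^{-T}\in[1/2,1]$. So the excess of this model lies in $[b^2/200,\,b^2/2]$ on every such grid. In particular it exceeds $\varepsilon_a$. By Proposition 3.1(iv) and Lemma A.1, its KL sampling error is at most
$$25de^{-T}+hd(1+T)+b^2/2\to0.\qquad∎$$

**Corollary 5.6.** For the lower bound, take $J=2$ in Theorem 5.3, and let $a\le1/2$ be the largest value with $\varepsilon_a\le\varepsilon$. For each of the two targets, the model $(\bar s,H)$ has excess at most $\varepsilon$. A score-only sampler returns the same law for both, so $\mathcal R(\varepsilon)\ge a^2/64$. Now use $n\le20N/T$.

For the upper bound, the assumed ranges give $\Gamma+1/\delta\lesssim d$, $M_2e^{-T}\le49\varepsilon$ and $dT/N\ge1$. Apply Theorem 5.5 with $K\ge dT(1+T)/\varepsilon$, and then Pinsker's inequality. ∎

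### A.5 Proof of Theorem 5.7

Generate the training grid by retaining a uniformly chosen set of $N-1$ of the $K-1$ interior sampling points. At each retained point, and at $T$, the value of $g$ can only increase. Each interior point is retained with probability $(N-1)/(K-1)$. Proposition 3.1(iii) gives
$$\mathcal E_N\ge\frac{N-1}{K-1}\,\mathcal E_K.$$
The upper bound now follows from Proposition 3.1(iv).

For sharpness, let $\mu$ be the point mass at $0$. Then $m$, $\Sigma$, $M_2$ and all $B_k$ vanish. Fix an interval $\mathcal I\subset(0,T)$ of length $w$ and a number $b>0$. Define the model by
$$\hat m_t=b\,\mathbf e_1\mathbf 1\{t\in\mathcal I\},\qquad\hat\Sigma_t=\hat m_t\hat m_t^\top.$$
The equality case of Proposition 3.1(iii) gives
$$\mathcal E_N\le\frac{(N-1)w}T\cdot\frac12\log(1+b^2).$$

Given $\tau$, Proposition 3.1(i) shows that the output is $\sqrt{\gamma_T}$ times a standard Gaussian, plus $\sum_kg_k\Xi_k$. Here all terms are independent Gaussians. The first coordinate of the output thus has law $\mathcal N(u,1+v)$, where
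$$u=b\sum_{\tau_k\in\mathcal I}g_k,\qquad v=b^2\sum_{\tau_k\in\mathcal I}g_k^2\le u^2.$$
Consequently,
$$\mathrm{KL}(q_0\|\tilde p^\tau)\ge\frac12\Big[\frac{1+u^2}{1+v}-1+\log(1+v)\Big]\ge\frac12\log(1+v).$$
By Fatou's lemma,
$$\liminf_{b\to\infty}\frac{\mathbb E_\tau\mathrm{KL}(q_0\|\tilde p^\tau)}{\mathcal E_N}\ge\frac{1-(1-w/T)^{K-1}}{(N-1)w/T}.$$
The right side tends to $(K-1)/(N-1)$ as $w\to0$. ∎

### A.6 Proof of auxiliary lemmas

#### Proof of Lemma A.1

Let $M(\gamma)$ be the minimum mean squared error for estimating $U$ from $\sqrt\gamma U+Z$. It is nonincreasing in $\gamma$, and $M(\gamma)\le d/\gamma$. The I-MMSE identity (Guo et al., 2005) states that, when $\mathbb E\|U\|^2<\infty$,
$$\frac{d}{d\gamma}\mathrm I(U;\sqrt\gamma U+Z)=\frac12M(\gamma),$$
where $\mathrm I$ is mutual information.

Write $\gamma_{(k)}=\gamma_{\tau_k}$ and $M_{(k)}=M(\gamma_{(k)})$. By (4), the quantity $B_k+\mathbb E\mathcal D^0_{g_k}$ is the expected KL divergence from the conditional law of $\Xi$ to $\mathcal N(m,I/g_k)$. Conditioning further on $U$ shows that it equals
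$$\frac{g_k}2M_{(k)}-\mathrm I(U;X_{\tau_{k-1}}|X_{\tau_k})=\frac{g_k}2M_{(k)}-\frac12\int_{\gamma_{(k)}}^{\gamma_{(k-1)}}M(\gamma)\,d\gamma .$$
This is at most $\frac12g_k(M_{(k)}-M_{(k-1)})\le h\gamma_{(k)}(M_{(k)}-M_{(k-1)})$. Summation by parts gives
$$\sum_{k=1}^K\gamma_{(k)}(M_{(k)}-M_{(k-1)})\le\gamma_{(K)}M_{(K)}+\sum_{k=1}^{K-1}(\gamma_{(k)}-\gamma_{(k+1)})M_{(k)}\le d+dT.\qquad∎$$

#### Proof of Lemma A.2

Fix $t$ and write $\gamma=\gamma_t$. Define
$$f(x)=\int\varphi(x-\sqrt\gamma u)\,\nu(du),\qquad\Lambda(u,x)=\frac{\varphi(x-\sqrt\gamma u)}{f(x)},\qquad\nu_x(du)=\Lambda(u,x)\,\nu(du).$$
The posterior $\nu_x$ is a product measure on $\{-7,7\}^d$, so $\operatorname{Cov}(\nu_x)\preceq49I$. Put
$$w_i=\pi_i\Lambda(c_i,x),\qquad D=\frac1J+\sum_iw_i,\qquad p_i=\frac{w_i}D.$$
Then $\bar q_t=fD$. The posterior under $\bar\mu$ gives mass $p_i$ to word $i$. It gives mass $1/(JD)$ to the background, distributed as $\nu_x$.

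For fixed $x$, the $w_i$ are independent, with $\mathbb E_cw_i=\pi_i$ and $\mathbb E_cD=1$. Writing $\langle F\rangle=\int f(x)\,\mathbb E_cF\,dx$, we have
$$\mathbb E_c\mathbb E_{\bar q_t}F=\langle DF\rangle\qquad\text{for }F\ge0.$$

Call word $i$ *light* if $w_i\le d^{-5}$, *heavy* if $w_i>d^5$, and *medium* otherwise. Split
$$V=\sum_iG_ip_i(c_i-\bar m)=V_{\rm light}+V_{\rm med}+V_{\rm heavy}$$
accordingly. We use throughout that $|G_i|\le J$, that $\|c_i\|,\|\bar m\|\le7\sqrt d$, and that the cube has diameter $14\sqrt d$.

**Light words cancel.** Let $\xi=\sum_{\rm light}G_iw_ic_i$ and $\zeta=\sum_{\rm light}G_iw_i$. Within each level the words are identically distributed and the $G_i$ sum to zero. So for fixed $x$, both $\xi$ and $\zeta$ have mean zero. By independence,
$$\mathbb E_c\|\xi\|^2\le49J^2d^{-4},\qquad\mathbb E_c\zeta^2\le J^2d^{-5}.$$
Since $DV_{\rm light}=\xi-\zeta\bar m$ and $D\ge1/J$,
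$$\langle D\|V_{\rm light}\|^2\rangle\le196J^3d^{-4}. \tag{9}$$

**Heavy words are close to the posterior mean.** We have $\|c_i-\bar m\|\le14\sqrt d\,(1-p_i)$ and $\sum_ip_i(1-p_i)\le1$. Hence
$$D\|V_{\rm heavy}\|^2\le196J^2d\sum_{\rm heavy}Dp_i(1-p_i)\le196J^2d\sum_i\mathbf 1\{w_i>d^5\}(D-w_i).$$
The factor $D-w_i$ is independent of $w_i$ and has mean at most one. Markov's inequality gives $\sum_i\mathbb P_c(w_i>d^5)\le d^{-5}$. Therefore
$$\langle D\|V_{\rm heavy}\|^2\rangle\le196J^2d^{-4}. \tag{10}$$

**Medium words are absorbed by the covariance.** Let $P=\sum_{\rm med}p_i$. For every vector $z$, Cauchy–Schwarz gives
$$(z^\top V_{\rm med})^2\le J^2P\sum_{\rm med}p_i\big(z^\top(c_i-\bar m)\big)^2\le J^2P\,z^\top\bar\Sigma z.$$
Taking $z=(I+\bar\Sigma)^{-1}V_{\rm med}$ yields $V_{\rm med}^\top(I+\bar\Sigma)^{-1}V_{\rm med}\le J^2P$. Put $Y=3\|V_{\rm light}\|^2+3\|V_{\rm heavy}\|^2$. With (9) and (10), we obtain
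$$Q\le3J^2P+Y,\qquad\langle DY\rangle\lesssim J^3d^{-4}. \tag{11}$$

**Medium words have small mass.** Let $\pi(\ell)$ be the mass of a word of level $\ell$. For each $x$,
$$\rho(x):=\mathbb E_c\sum_{\rm med}w_i=\frac\kappa L\sum_{\ell=L+1}^{2L}\nu_x\big\{u:d^{-5}<\pi(\ell)\Lambda(u,x)\le d^5\big\}.$$
The mass $\pi(\ell)$ halves from one level to the next. So each $u$ is counted at most $1+10\log_2d$ times, and
$$\rho(x)\lesssim\frac{\log d}d\qquad\text{for all }x\text{ and }t. \tag{12}$$

For $t>10$ we need a smaller bound. Let $U\sim\nu$ and $X=\sqrt\gamma U+Z$, so that $(X,U)$ has law $f(x)\,dx\,\nu_x(du)$. We have
$$\Lambda(u,x)=\prod_{l=1}^d\big(1+\tanh(\sqrt\gamma\,u_lx_l)\big).$$
Since $\tanh$ is odd and 1-Lipschitz, $\mathbb E\tanh(\sqrt\gamma\,U_lX_l)\le49\gamma$. Thus $\mathbb E\Lambda(U,X)\le e^{49\gamma d}$. By Markov's inequality and $\pi(\ell)\le2^{-L}$,
$$\int f\rho\,dx\le d^52^{-L}e^{49\gamma d}.$$
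Because $49e^{-10}<(\log2)/100$, this is at most $d^{-4}$ when $t>10$ and $d\ge d_0$. In all cases,
$$\langle DP\rangle=\int f\rho\,dx\lesssim\frac{\log d}d\mathbf 1\{t\le10\}+d^{-4}. \tag{13}$$
The first claim of the lemma follows from (11) and (13).

**The second eigenvalue.** Let $\theta$ be the mean of $\nu_x$, and put $y_l=c_l-\theta$. A covariance is dominated by the second moment about any center, so
$$\bar\Sigma\preceq\frac1{JD}\operatorname{Cov}(\nu_x)+\sum_lp_ly_ly_l^\top.$$
Fix a word $i$. Its term has rank one. By Weyl's inequality, $\lambda_2(\bar\Sigma)$ is at most the norm of the right side with that term removed. Using $1/D\le J$ and $p_l\le1$, we get $\lambda_2(\bar\Sigma)\le\Theta_i$, where
$$\Theta_i=49+J\|S_i\|+196d\Big(J\sum_{l\ne i,\ \rm med}w_l+\#\{l\ne i\text{ heavy}\}\Big),\qquad S_i=\sum_{l\ne i,\ \rm light}w_ly_ly_l^\top.$$
For fixed $x$, the variable $\Theta_i$ is independent of $c_i$.

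Since $\mathbb E_c[w_ly_ly_l^\top]=\pi_l\operatorname{Cov}(\nu_x)$, we have $0\preceq\mathbb E_cS_i\preceq49I$. By independence,
$$\mathbb E_c\|S_i-\mathbb E_cS_i\|_F^2\le(196d)^2d^{-5}.$$
So $\mathbb E_c\|S_i\|\lesssim1$. The expected number of heavy words is at most $d^{-5}$. With (12), these bounds give $\mathbb E_c\Theta_i\lesssim J\log d$, uniformly in $x$ and $i$. Therefore
$$\langle D\lambda_2(\bar\Sigma)P\rangle\le\sum_i\big\langle w_i\mathbf 1\{i\text{ medium}\}\,\Theta_i\big\rangle\lesssim J\log d\,\langle DP\rangle.$$

Finally, $\lambda_2(\bar\Sigma)\le\operatorname{tr}\bar\Sigma\le49d$, so (11) gives $\langle D\lambda_2(\bar\Sigma)Y\rangle\lesssim J^3d^{-3}$. Combining the last two estimates with (11) and (13) proves the second claim. ∎
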